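\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\TT}{^\top}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\one}{\mathbf 1}
\newcommand{\pr}{\mathbb P}
\newcommand{\ex}{\mathbb E}
\newcommand{\re}{\mathbb R}
\newcommand{\e}{\varepsilon}

\begin{document}

\title{Estimating Gaussian network disturbance models on graphs with unequal degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Gaussian network disturbance model on a simple undirected graph without isolated vertices, with the row-normalized adjacency matrix as weight matrix and with correlation $|\rho|\le r<1$. Barbour and Reinert showed by example that hubs can make the estimation of $\rho$, and even of the mean, much less accurate than the Fisher information suggests. For every such graph, we find the order of the minimax error in probability for $\rho$, under the least favourable design with an intercept and a fixed number $p$ of covariates. It is determined by the singular values of the centred weight matrix, and maximum likelihood attains it. All the singular values count when $p=0$, but when $p\ge1$ the largest $p+1$ of them must be discarded. As a result, information of order $n$ can remain after the regression is fitted, although no estimator is uniformly consistent. For the model with only an intercept, we also find the order of the minimax error for the mean, and identify the graphs on which it is not small.
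\end{abstract}

\noindent{\bf Keywords:} Network disturbance, hubs, minimax rate, maximum likelihood.

\section{Introduction}

Suppose that one observation is taken at each vertex of a simple undirected graph on $\{1,\dots,n\}$. Vertex $i$ has neighbourhood $N_i$ and degree $d_i=|N_i|\ge1$. The {\it network disturbance model} \cite{Ord,Doreian} for the data $y$ is the regression
\begin{equation}\label{model}
 y=X\beta+\e,\qquad K_\rho\e=\nu,\qquad K_\rho:=I-\rho W,
\end{equation}
in which $\nu_1,\dots,\nu_n$ are independent $\mathcal N(0,\sigma^2)$ variables. We take the usual weights $W:=D^{-1}A$, where $A$ is the adjacency matrix and $D$ the diagonal matrix of degrees. The design $X$ is an $n\times m$ matrix of rank $m<n$, whose first column is the vector $\one$ of ones. The unknown parameters are $\beta\in\re^m$, $\sigma>0$ and $\rho\in[-r,r]$, where $0<r<1$ is fixed.

The maximum likelihood estimator (MLE) of a network correlation behaves poorly on dense graphs \cite{MN,Smith}. Barbour and Reinert \cite{BR} explained its variability by a Cram\'er--Rao bound, which at $\rho=0$ gives a standard deviation of order $(\sum_i1/d_i)^{-1/2}$. They also found sparse graphs, which they called ill conditioned, for which this bound is no guide. On a star it is of order $n^{-1/2}$, but once a mean is fitted, maximum likelihood estimates neither $\rho$ nor the mean accurately. Similar difficulties arise for $\rho$ on a few stars with suitable covariates. This prompts the question of which graphs are ill conditioned for a regression with $m$ columns, and of what precision can really be had on a given graph.

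Existing asymptotic theory, mostly for the related network effects model, gives sufficient conditions for accurate estimation. Lee \cite{Lee} assumes that $W$ has bounded column sums, which excludes hubs such as the centre of a star. Pesaran and Yang \cite{PY} and Lee, Yang and Yu \cite{LYY} admit hubs, under further conditions on the weights. In the other direction, Hayes and Levin \cite{HL} give lower bounds for the linear-in-means model as the degrees grow, and Wang and Jadbabaie \cite{WJ} study the loss of precision in that model on nearly regular graphs. Martellosio \cite{Mart} describes pairs $(W,X)$, including complete bipartite graphs with group intercepts, for which invariant inference is impossible. We know of no earlier upper and lower bounds that match on all graphs.

In this paper, we give such bounds; they are stated in Section~\ref{details}. The lower bounds, which apply to all estimators, biased or not, are proved in Section~\ref{lower}. In Section~\ref{mle}, we show that the MLE attains them, and give examples. The answer is not the one suggested by counting the information left after fitting the regression, because a single covariate can leave two well separated values of $\rho$ that both explain the data. Multiple optima have long been seen in regressions with autocorrelated errors \cite{DGL}. Here the ambiguity persists as $n\to\infty$, and no estimator can resolve it. Section~\ref{list} shows that, in these circumstances, $\rho$ can still be located up to a short list. The facts about graphs on which the proofs rest are established in the Appendix.

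\section{Details of the model and results}\label{details}

For a vector $x$, we write $|x|$ for its Euclidean norm and $\|x\|_1$ for its $\ell_1$ norm. For a matrix $Y$, we write $Y_i$ for its $i$-th row, $\|Y\|$ for its {\it Frobenius} norm, and $s_1(Y)\ge s_2(Y)\ge\cdots$ for its singular values. Then $\tau_k(Y):=\sum_{j>k}s_j(Y)^2$ is the squared distance from $Y$ to the matrices of rank at most $k$. Set
\[
 M:=I-n^{-1}\one\one\TT,\qquad B:=MW,\qquad Z=Z_\rho:=WK_\rho^{-1}=\sum_{l\ge0}\rho^lW^{l+1},
\]
and
\[
 T_k:=\tau_k(B),\qquad h:=\|W\|^2=\sum_i\frac1{d_i},\qquad t:=\Tr W^2 .
\]
The matrix $D^{1/2}WD^{-1/2}$ is symmetric. Its eigenvalues $\lambda_j$ lie in $[-1,1]$, sum to zero and include $1$, so that $1\le t\le n$. The uniform probability vectors on sets $N$ and $N'$ are at squared distance $|N\triangle N'|/(|N||N'|)$. Hence
\begin{equation}\label{T0}
 T_0=\frac1n\sum_{i<j}|W_i-W_j|^2=\frac1n\sum_{i<j}\frac{|N_i\triangle N_j|}{d_id_j},
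 \qquad h=T_0+\frac{|W\TT\one|^2}n\ge T_0+1 .
\end{equation}

Let $H_z$ be the orthogonal projection onto the columns of $K_zX$. The MLE $\hat\rho$ is any measurable minimizer of
\begin{equation}\label{crit}
 |(I-H_z)K_zy|^2(\det K_z)^{-2/n},\qquad |z|\le r,
\end{equation}
and $\hat\beta$ is found by regressing $K_{\hat\rho}y$ on $K_{\hat\rho}X$.

Positive constants $c$ and $C$ may change from line to line, and depend only on $m$ and $r$ (on $k$ and $r$ in Lemmas \ref{part} and~\ref{comp}). We write $Y=O_P(a)$ if, for each $\alpha>0$, there is a $C(m,r,\alpha)$ such that $\pr[|Y|>C(m,r,\alpha)a]\le\alpha$ for {\it all} $n$, graphs, designs and parameter values. Consistency always means consistency uniformly in the parameters, with errors in $\beta$ measured in units of $\sigma$.

\begin{theorem}\label{rho}
Define
\[
 \Delta_1:=(1+T_0)^{-1/2};\qquad \Delta_m:=(1+T_m)^{-1/2},\quad m\ge2 .
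\]
{\rm(a)} For every graph and every design with $m$ columns, $\hat\rho-\rho=O_P(\Delta_m)$.

\noindent{\rm(b)} For every graph, there is a design with $m$ columns such that any estimator $\tilde\rho$ satisfies
\[
 \sup_{\beta,\rho}\pr[|\tilde\rho-\rho|\ge c\Delta_m]\ge1/50,
\]
even if $\sigma$ is known.
\end{theorem}

Thus, along a sequence of graphs and for fixed $m$, the correlation can be consistently estimated for all designs if and only if $\Delta_m\to0$. Note that $T_1$ does not appear. The first covariate can cost two singular values, and each further covariate one more.

\begin{theorem}\label{mean}
Suppose that $X=\one$, and define $\Delta_*:=\{h/(n(1+T_0))\}^{1/2}$.

\noindent{\rm(a)} For every graph, $\hat\beta-\beta=O_P(\sigma\Delta_*)$.

\noindent{\rm(b)} For every graph, any estimator $\tilde\beta$ has $\sup_{\beta,\rho}\pr[|\tilde\beta-\beta|\ge c\sigma\Delta_*]\ge1/4$, even if $\sigma$ is known.

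\noindent{\rm(c)} Along a sequence of graphs with $n\to\infty$, there is no consistent estimator of $\beta$ if and only if, for some $L$ and infinitely many of the graphs, all but at most $L$ vertices have one and the same neighbourhood, of size at most $L$.
\end{theorem}

So the error in the mean exceeds $\sigma n^{-1/2}$ by the same factor, $\Delta_1\sqrt h$, as that by which the error in $\rho$ exceeds the Cram\'er--Rao scale $h^{-1/2}$.

The difficulty in the proofs is that the operator norms of $W$ and $K_\rho^{-1}$ can be of order $\sqrt n$. The next three lemmas take the place of bounds on these norms. They are proved in the Appendix.

\begin{lemma}\label{pow}
$\|W^2\|^2\le t$, and $\|W^l\|^2\le h$ for all $l\ge1$.
\end{lemma}

\begin{lemma}\label{part}
For each $k\ge0$, we have $t\le C(1+T_k)$. Moreover, there is a partition of the vertices into $q\le C$ cells, such that the orthogonal projection $\Pi$ onto the vectors that are constant on cells satisfies
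\[
 \|(I-\Pi)W\|+\|W(I-\Pi)\|+\|(I-\Pi)Z_\rho(I-\Pi)\|\le C\sqrt{T_k},\qquad|\rho|\le r .
\]
\end{lemma}

\begin{lemma}\label{comp}
For each $k\ge0$ and $|\rho|\le r$, we have $1+T_k\le C\{\tau_k(MZ_\rho)+t\}$.
\end{lemma}

In the proofs of the theorems, we rescale to make $\sigma=1$. We put $k:=0$ if $m=1$ and $k:=m$ otherwise, so that $\Delta_m=(1+T_k)^{-1/2}$, and we write $X'$ for the last $m-1$ columns of $X$.

\section{A sharp limit to precision}\label{lower}

The regression coefficients are removed by giving them a diffuse prior. If $b\sim\mathcal N(0,vI_m)$ is independent of $\e$, and $f$ is any measurable function, then, by dominated convergence,
\begin{equation}\label{diffuse}
 d_{TV}\bigl((b+f(\e),\e),\,(b,\e)\bigr)\to0\qquad\mbox{as }v\to\infty,
\end{equation}
where $d_{TV}$ is the total variation distance between the distributions.

\subsection{An approximating model}

Because $W\one=\one$, we have $B=BM$. Hence $u:=M\e$ satisfies $(I-\rho B)u=\xi$, where $\xi:=M\nu$ is standard normal on $\one^\perp$. Let $U\Sigma V\TT$ consist of those terms in the singular value decomposition of $B$ for which $j\le k$ and $s_j(B)\ge1$, and define
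\[
 B_0:=UU\TT B(I-UU\TT),
\]
with $B_0:=0$ if there are no such terms. Then $B_0$ has rank at most $k$, its rows and columns are orthogonal to $\one$, and $B_0^2=0$. Since $BU\Sigma=B^2V=MW^2V$, Lemma~\ref{pow} gives $\|BU\|\le\|BU\Sigma\|\le\sqrt t$. Using $U\TT B=\Sigma V\TT$, it follows that
\[
 \|BB_0\|^2\le t,\qquad \|B-B_0\|^2=\|(I-UU\TT)B\|^2+\|U\TT BU\|^2\le T_k+k+t .
\]
Thus, by Lemma~\ref{part}, $(I-\rho B)(I+\rho B_0)=I+\Xi$, where $\|\Xi\|\le C|\rho|/\Delta_m$.

If $\|\Xi\|\le1/2$, the Kullback--Leibler divergence of $(I+\Xi)\xi$ from $\xi$ is
\[
 \tfrac12\|\Xi\|^2+\Tr\Xi-\log\det(I+\Xi)\le\tfrac32\|\Xi\|^2,
\]
because $|\Tr\Xi^l|\le\|\Xi\|^l$ for $l\ge2$. By Pinsker's inequality, their total variation distance is then at most $\|\Xi\|$. Apply $(I-\rho B)^{-1}$ to both, and take $\delta:=c\Delta_m$ with $c\le r/2$ small enough. This gives
\begin{equation}\label{approx}
 d_{TV}(u,\ \xi+\rho B_0\xi)\le1/100\qquad\mbox{whenever }|\rho|\le2\delta .
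\end{equation}

\subsection{Estimating $\rho$: proof of Theorem~\ref{rho}(b)}

Let $\rho=\delta\phi$, and consider two priors, under which $\phi$ is uniform on $[1,2]$ and on $[-2,-1]$ respectively. We choose $X$ so that the two resulting distributions of $(I-H_0)(\xi+\rho B_0\xi)$ have a common part of mass at least $1/(5\pi)$.

If $B_0$ has rank less than $m$, as it does when $m=1$, take any design whose span contains the range of $B_0$. The two distributions then coincide.

Otherwise $m\ge2$, and $B_0$ has a singular value decomposition $\sum_{j=1}^m\kappa_ja_jb_j\TT$ with all $\kappa_j>0$. Because $B_0^2=0$, the vectors $a_1,\dots,a_m,b_1,\dots,b_m$ are orthonormal. Take
\begin{equation}\label{design}
 X:=\bigl[\,\one,\ \ \delta\kappa_1a_1+b_2,\ \ a_3,\dots,a_m\,\bigr].
\end{equation}
Write $g_j:=b_j\TT\xi$, $\gamma:=-g_2/g_1$ and $\xi':=\xi-g_1b_1-g_2b_2$, noting that $\xi'$ is independent of $(g_1,\gamma,\phi)$. Modulo the columns of $X$, we have $\delta\kappa_1a_1\equiv-b_2$, and so
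\begin{align}
 \xi+\rho B_0\xi&\equiv\xi'+g_1b_1+(g_2-\phi g_1)b_2+\phi g_2\,\delta\kappa_2a_2\nonumber\\
 &=\xi'+g_1\{b_1-(\phi+\gamma)b_2-\phi\gamma\,\delta\kappa_2a_2\}.\label{sym}
\end{align}
This expression is {\it symmetric in the parameter $\phi$ and the noise variable $\gamma$}. The pair $(g_1,\gamma)$ has density $(2\pi)^{-1}|g|e^{-g^2(1+\gamma^2)/2}$. Hence both $(g_1,\phi,\gamma)$ under the first prior and $(g_1,\gamma,\phi)$ under the second have density at least $(2\pi)^{-1}|g|e^{-5g^2/2}$ on $\re\times[1,2]\times[-2,-1]$. This function has integral $1/(5\pi)$, as required.

By \eqref{approx}, the two distributions of $(I-H_0)\e=(I-H_0)u$ are therefore at distance at most $1-1/(5\pi)+2/100<0.96$. Now take $\beta=b$. By \eqref{diffuse}, $y$ is as close as we wish in distribution to $Xb+(I-H_0)\e$ when $v$ is large, so that the two distributions of $y$ are also at distance less than $0.96$. Any test between the priors thus errs with probability at least $1/50$ under one of them. The test based on the sign of $\tilde\rho$ can only err if $|\tilde\rho-\rho|\ge\delta$. \qed

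\subsection{Estimating the mean: proof of Theorem~\ref{mean}(b)}

Here $B_0=0$. Let bars denote averages over the vertices. Averaging $K_\rho\e=\nu$ gives
\[
 \bar\e=e_\rho(u,\bar\nu):=\frac{\bar\nu+\rho\,n^{-1}\one\TT Wu}{1-\rho},
\]
where $\bar\nu\sim\mathcal N(0,1/n)$ is independent of $u=My$. Any estimator can be written as $\bar y+\psi(\bar y,u)$, and its error is then $\psi(\beta+\bar\e,u)+\bar\e$.

Suppose that this error is less than $x$ in modulus with probability at least $3/4$, for all $\beta$ and for $\rho\in\{0,\delta\}$. By \eqref{diffuse} and \eqref{approx}, if $v$ is large, each of the events
\[
 \{|\psi(b,u)+e_0(u,\bar\nu)|<x\}\quad\mbox{and}\quad\{|\psi(b,u)+e_\delta(u,\bar\nu)|<x\}
\]
has probability at least $0.73$ under $\rho=0$. Since $e_0=\bar\nu$ is independent of $(b,u)$, the first of these bounds implies that $x\ge cn^{-1/2}$. Together, they imply that $|e_\delta-e_0|<2x$ with probability at least $0.46$. Under $\rho=0$, we have $e_\delta-e_0=\delta\,\one\TT W\nu/\{n(1-\delta)\}$, so that also $x\ge c\Delta_1|W\TT\one|/n$. By \eqref{T0}, $\Delta_*^2\le n^{-1}+\Delta_1^2|W\TT\one|^2/n^2$, and hence $x\ge c\Delta_*$. \qed

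\section{Maximum likelihood estimation}\label{mle}

\subsection{General theory: proof of Theorem~\ref{rho}(a)}

In view of \eqref{sym}, it is not enough to expand the likelihood about the true value. We control it over the whole of $[-r,r]$, using the following lemma, proved in Appendix~\ref{ballproof}. The set $\mathcal V$ in it has up to $p+1$ dimensions, which is the source of the extra singular value.

\begin{lemma}\label{ball}
Let $Y$ be an $n\times n$ matrix, let $\nu$ be standard normal, and let $\eta>0$.

\noindent{\rm(i)} $\pr[|Y\nu|^2<\eta\|Y\|^2]\le\sqrt{e\eta}$.

\noindent{\rm(ii)} Let $F$ and $F'$ be $n\times p$ matrices, $p\ge1$, and let $\mathcal V:=\{(F-zF')x\colon z\in\re,\ x\in\re^p\}$. Then $\pr[\operatorname{dist}(Y\nu,\mathcal V)^2<\eta\,\tau_{p+1}(Y)]$ is bounded by a function of $p$ and $\eta$ alone, which tends to zero with $\eta$.
\end{lemma}

\paragraph{An inequality for the MLE.}
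In this subsection, let $\delta:=\rho-\hat\rho$. The eigenvalues of $Z$ are $z_j=\lambda_j/(1-\rho\lambda_j)$. Let $\bar z$ be their average, and put $Z^\circ:=Z-\bar zI$. Since $|z_i-z_j|\ge|\lambda_i-\lambda_j|/4$ and $\sum_j\lambda_j=0$, we have
\begin{equation}\label{zbar}
 \sum_j(z_j-\bar z)^2\ge t/16,\qquad n\bar z^2\le\sum_jz_j^2\le Ct .
\end{equation}
The matrix $K_{\hat\rho}K_\rho^{-1}=I+\delta Z$ has eigenvalues $(1-\hat\rho\lambda_j)/(1-\rho\lambda_j)$. These lie in $[c,C]$, and so does their average $a:=1+\delta\bar z$. The logarithm is uniformly concave on $[c,C]$, and $\delta^2t/n\le4$. Hence \eqref{zbar} gives
\[
 (\det K_{\hat\rho}/\det K_\rho)^{2/n}\le a^2(1-c\delta^2t/n).
\]
With $\delta':=\delta/a$, we have $I+\delta Z=a(I+\delta'Z^\circ)$. Comparing the values of \eqref{crit} at $\hat\rho$ and at $\rho$ therefore gives
\begin{equation}\label{basic}
 |(I-H_{\hat\rho})(\nu+\delta'Z^\circ\nu)|^2\le|\nu|^2(1-c\delta^2t/n).
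\end{equation}

Let $Q$ be the orthogonal projection onto the span of the columns of $X$, $WX$ and $\Pi$, with $\Pi$ as in Lemma~\ref{part}, and of the first $k$ left singular vectors of $MZ$. It is non-random, has rank at most $C$, and its range contains that of every $H_z$. Put $S:=\nu\TT(I-Q)Z^\circ\nu$. Split $I-H_{\hat\rho}$ into the orthogonal projections $I-Q$ and $Q-H_{\hat\rho}$, expand the square for the first, and use $|x+x'|^2\ge\frac12|x'|^2-|x|^2$ for the second. This shows that the left side of \eqref{basic} is at least
\[
 |\nu|^2-2|Q\nu|^2+2\delta'S+\tfrac12\delta'^2|(I-H_{\hat\rho})Z^\circ\nu|^2 .
\]
By \eqref{zbar}, $|Z\nu-Z^\circ\nu|^2\le Ct|\nu|^2/n$. We conclude that
\begin{equation}\label{key}
 c\,\delta^2J\le|\delta S|+|Q\nu|^2,\qquad\mbox{where}\quad J:=\inf_{|z|\le r}|(I-H_z)Z\nu|^2+t|\nu|^2/n .
\end{equation}

\paragraph{The magnitudes of $S$ and $J$.}
Let $\Lambda:=\tau_k(MZ)+t$, so that $\Lambda\ge c(1+T_k)$, by Lemma~\ref{comp}. First,
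\[
 \operatorname{Var}S\le2\|(I-Q)Z^\circ\|^2\le4\tau_k(MZ)+4n\bar z^2\le C\Lambda .
\]
Next, since $\Tr Z^\circ=0$,
\[
 \ex S=\bar z\Tr Q-\Tr\{\Pi Z\}-\Tr\{(Q-\Pi)Z\}.
\]
The rows of $Z$ have $\ell_1$ norm at most $1/(1-r)$, so that $|\Tr\{\Pi Z\}|\le q/(1-r)$. The last trace is at most $\|Q-\Pi\|\,\|(I-\Pi)Z(I-\Pi)\|\le C\sqrt{T_k}$ in modulus, by Lemma~\ref{part}. Hence $S=O_P(\sqrt\Lambda)$, and clearly $|Q\nu|=O_P(1)$.

Finally, $|(I-H_z)Z\nu|$ is the distance from $MZ\nu$ to the span of the columns of $MX'-zMWX'$. Apply Lemma~\ref{ball} with $Y=MZ$, using part (i) if $m=1$ and part (ii) with $p=m-1$ otherwise. Apply part (i) also with $Y=I$. This gives $1/J=O_P(1/\Lambda)$. By \eqref{key},
\[
 |\delta|\le C\{|S|/J+|Q\nu|/\sqrt J\}=O_P(\Lambda^{-1/2})=O_P(\Delta_m),
\]
as was to be shown. \qed

\subsection{Estimating the mean: proof of Theorem~\ref{mean}(a) and (c)}

If $X=\one$, then
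\[
 \hat\beta-\beta=\frac{\one\TT\nu+(\rho-\hat\rho)\one\TT Z\nu}{n(1-\hat\rho)} .
\]
By Lemma~\ref{pow}, $\one\TT Z\nu$ has variance at most $n\|Z\|^2\le nh/(1-r)^2$. Theorem~\ref{rho}(a) thus gives $\hat\beta-\beta=O_P(n^{-1/2}+\Delta_*)$, and $n^{-1/2}\le\Delta_*$, by \eqref{T0}. This proves (a).

By (a) and (b), a consistent estimator exists if and only if $\Delta_*\to0$. Suppose that $\Delta_*^2\ge\eta>0$. Since $h\le n$, we have $h\ge\eta n$ and $T_0\le1/\eta$. Hence at least $\eta n/2$ vertices have degree at most $2/\eta$. By \eqref{T0}, one of them, say $i$, has $\sum_j|W_i-W_j|^2\le4/\eta^2$. Each $j$ with $N_j\ne N_i$ contributes at least
\[
 \frac{\max\{1,d_j-d_i\}}{d_id_j}\ge\frac1{d_i(d_i+1)}
\]
to this sum, so that the number of such $j$ is bounded in terms of $\eta$. Conversely, a graph of the kind described in (c) has $T_0\le2L$ and $h\ge(n-L)/L$, so that $\Delta_*$ does not tend to zero. \qed

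\subsection{Ill conditioned graphs}

\noindent{\bf Example 1.} A regular graph of degree $d$ has $h=n/d=1+T_0$, and $s_1(B)\le1$. Hence $\Delta_m$ is of order $\sqrt{d/n}$ for each fixed $m$, and $\Delta_*=n^{-1/2}$. Here the Cram\'er--Rao bound gives the correct order, whatever the design.

\medskip\noindent{\bf Example 2.} The complete bipartite graph with parts of sizes $s\le n/2$ and $n-s$ has $T_0=1$ and $h=(n-s)/s+s/(n-s)$. Thus $\rho$ cannot be consistently estimated, for any $s$, and the minimax error for the mean is of order $\sigma/\sqrt s$. The effective sample size is the number of hubs. The case $s=1$ is the star of \cite{BR}, and Theorem~\ref{mean}(c) says that graphs close to these, with $s$ bounded, are the only ones on which the mean cannot be estimated.

\medskip\noindent{\bf Example 3.} Take $s$ disjoint stars, each with $L$ leaves, where $s$ is fixed and $L\to\infty$. Let $e^{(1)},\dots,e^{(s-1)}$ be orthonormal vectors in $\re^s$, each summing to zero. Let $a_j$ take the value $e^{(j)}_i/\sqrt L$ on the leaves of star $i$ and vanish at the centres, and let $b_j$ take the value $e^{(j)}_i$ at the centre of star $i$ and vanish on the leaves. Then $Wb_j=\sqrt L\,a_j$ and $Wa_j=b_j/\sqrt L$. The non-zero singular values of $B$ are $\sqrt L$ and $1/\sqrt L$, each $s-1$ times, together with a single $1$. Theorem~\ref{rho} now gives the following.

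\medskip\noindent{\bf Conclusion 1:} With only an intercept, two stars suffice to estimate $\rho$ with error $O_P(n^{-1/2})$. With $m\ge2$ columns, this holds for all designs if $s\ge m+2$, whereas if $s\le m+1$ there are designs that admit no consistent estimator.

\medskip
The case $s=3$, $m=2$ deserves a closer look. Here $B_0=\sqrt L(a_1b_1\TT+a_2b_2\TT)$, and the covariate in \eqref{design} is $x=\delta\sqrt L\,a_1+b_2$, where $\delta=c\Delta_2$ is bounded away from zero. Both $x$ and
\[
 K_\rho x=\sqrt L(\delta a_1-\rho a_2)+b_2-\rho\delta b_1
\]
have bounded components and are orthogonal to $\one$, and $|K_\rho x|\ge\delta\sqrt L$. So the range of $H_\rho$ has an orthonormal basis with components of order $n^{-1/2}$. For such designs, the linearization in \cite[Conclusion~3]{BR} gives $\max\{1,v(\rho)\}^{-1/2}$ as the scale of variation of the MLE, where
\[
 v(\rho):=\|(I-H_\rho)Z\|^2+\Tr Z^2-\Tr\{Z^2H_\rho\}
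\]
measures the information left after fitting the regression. Since $Zb_j=(\sqrt L\,a_j+\rho b_j)/(1-\rho^2)$, the first term is at least $\tau_1(MZ)\ge L$. The second is non-negative, and the third is bounded, because the rows of $Z^2$ are bounded in $\ell_1$.

\medskip\noindent{\bf Conclusion 2:} On three stars with one bounded covariate, it can happen that $v(\rho)\ge n/3-C$ for all $|\rho|\le r$, and yet that no estimator of $\rho$ is consistent.

\section{Estimation using the roots of a polynomial}\label{list}

The information in the last example is not illusory. It locates $\rho$ to within $O_P(n^{-1/2})$, up to a choice between two values. The same happens whenever $T_{m-1}$ is large but $T_m$ is not.

\begin{theorem}\label{listthm}
Suppose that $m\ge2$ and $T_m\le L$. For every design, one can compute from the data a list of at most $m$ numbers whose distance from $\rho$ is $O_P((1+T_{m-1})^{-1/2})$. The constants here also depend on $L$.
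\end{theorem}

\begin{proof}
By Lemma~\ref{part}, $t\le C$. Write $s_m:=s_m(B)$. If $s_m<2\sqrt t$, then $T_{m-1}\le C$, and the list $\{0\}$ will do. Otherwise, $1+T_{m-1}\le Cs_m^2$. Let $U$ consist of the first $m$ left singular vectors of $B$. The identity
\begin{equation}\label{ident}
 W=Z-\rho^2ZW^2-\rho W^2
\end{equation}
and Lemma~\ref{pow} give $s_m\le(1+\sqrt t)|w\TT U\TT Z|+\sqrt t$ for every unit vector $w\in\re^m$. Hence $|w\TT U\TT Z|\ge cs_m$.

By Cramer's rule, there is a non-zero polynomial $w(z)$ of degree at most $m-1$, with coefficients in $\re^m$, such that $w(z)\TT U\TT K_zX'=0$ for all $z$. As $U\TT K_z\one=0$ also, the polynomial
\[
 f(z):=w(z)\TT U\TT K_zy=w(z)\TT U\TT\{\nu+(\rho-z)Z\nu\}
\]
does not involve $\beta$. It has degree at most $m$. List the real parts of its roots, using $\{0\}$ if $f$ is constant.

Fix $a>0$, put $\eta:=a/s_m$, and let $z_1$ maximize $|w(z)|$ over $[\rho+\eta,\rho+2\eta]$. Then $w(z_1)\ne0$, and $|w(\rho)|\le C|w(z_1)|$, by rescaling and the equivalence of norms on polynomials of bounded degree. If no member of the list is within $2\eta$ of $\rho$, then factorizing $f$ shows that $|f(z_1)|\le2^m|f(\rho)|$. This implies that
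\[
 \eta\,|w(z_1)\TT U\TT Z\nu|\big/|w(z_1)|\le C|U\TT\nu| .
\]
The right side is $O_P(1)$, and the left side is the modulus of a normal variable with standard deviation at least $ca$. The probability of this event therefore tends to zero uniformly as $a\to\infty$.
\end{proof}

\section{Conclusion}

For the model \eqref{model} with $W=D^{-1}A$ and $|\rho|\le r<1$, the singular values of $MW$ determine how well conditioned a graph is. With only an intercept, the relevant quantity $T_0$ measures how much the neighbourhoods of the vertices differ, and $T_0$ and $\sum_i1/d_i$ together give the orders of the minimax errors for both $\rho$ and the mean. With $m\ge2$ columns, accurate estimation of $\rho$ for all designs requires $T_m$ to be large. If only $T_{m-1}$ is large, an accurate list of $m$ candidates is still available. In each case covered by Theorems \ref{rho} and~\ref{mean}, no estimator improves on the worst case error of the MLE by more than a constant factor.

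The results concern errors in probability, rather than mean square errors. For $m\ge2$ they describe the least favourable design, and a particular design may allow greater precision. The constants given by the proofs grow rapidly with $m$.

\section*{Appendix}
\setcounter{subsection}{0}\setcounter{equation}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection{Powers of $W$: proof of Lemma~\ref{pow}}

For a row vector $x$ and a matrix $Y$, Cauchy--Schwarz gives
\begin{equation}\label{cs}
 |xY|^2\le\|x\|_1\sum_j|x_j|\,|Y_j|^2 .
\end{equation}
Since $|W_j|^2=1/d_j$, this shows that $\|W^2\|^2\le\sum_{i,j}W_{ij}/d_j=t$.

Now define $|x|_*:=(\sum_jx_j^2/d_j)^{1/2}$ and $\langle Y\rangle:=(\sum_jd_j|Y_j|^4)^{1/2}$. Let $R$ be any matrix with $n$ columns, and let $a$ be the row vector with $a_j:=\sum_i|R_{ij}|$. Then
\begin{equation}\label{transport}
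 \|RW^lY\|^2\le\max_i\|R_i\|_1\ |a|_*\,\langle Y\rangle,\qquad l\ge0 .
\end{equation}
To see this, apply \eqref{cs} to each row $R_iW^l$ and add. Because $W$ is stochastic, this gives the bound $\max_i\|R_i\|_1\,aW^lf$, where $f_j:=|Y_j|^2$. Then $aW^lf\le|aD^{-1/2}|\,|D^{1/2}f|$, since $D^{1/2}WD^{-1/2}$ is a contraction. Taking $R=I$ and $Y=W$ in \eqref{transport} gives $\|W^{l+1}\|^2\le h$. \qed

\subsection{Partitioning the graph: proof of Lemma~\ref{part}}

We use the following theorem of Deshpande, Rademacher, Vempala and Wang \cite{DRVW}: for $l\ge1$, any matrix $Y$ has a set of at most $l$ rows such that the sum of the squared distances from the rows of $Y$ to their span is at most $(l+1)\tau_l(Y)$.

Apply this to $W$ with $l=k+1$, noting that $\tau_{k+1}(W)\le T_k$. The neighbourhoods of the chosen vertices generate a partition with at most $2^{k+1}$ cells, whose projection $\Pi_1$ satisfies $\|W(I-\Pi_1)\|^2\le(k+2)T_k$. Let $N_i^*$ be the union of those cells $\Gamma$ for which $|\Gamma\cap N_i|>|\Gamma|/2$, and let $e_i:=|N_i\triangle N_i^*|$. Then
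\[
 |W_i(I-\Pi_1)|^2=\frac1{d_i^2}\sum_\Gamma\frac{|\Gamma\cap N_i|\,|\Gamma\setminus N_i|}{|\Gamma|}\ge\frac{e_i}{2d_i^2}.
\]
Approximate $W_i$ by zero if $e_i>d_i/2$, and otherwise by the uniform probability vector on $N_i^*$. In either case, the squared error is at most $2e_i/d_i^2$. At most $2^{2^{k+1}}$ different approximations occur. Refine the partition according to which of them is used, and let $\Pi$ be the new projection. Then $R:=(I-\Pi)W$ and $Y:=W(I-\Pi)$ have
\[
 \|R\|^2\le4(k+2)T_k,\qquad\|Y\|^2\le(k+2)T_k .
\]

The rows of $R$ have $\ell_1$ norm at most $2$. Its $j$-th column sums to zero and is non-positive outside $N_j$, so that the $\ell_1$ norm $a_j$ of this column is at most $2\sqrt{d_j}$ times its length. Thus $|a|_*\le2\|R\|$. Also $\langle Y\rangle\le\|Y\|$, because $|Y_j|^2\le1/d_j$. By \eqref{transport},
\[
 \|(I-\Pi)W^{l+2}(I-\Pi)\|^2\le4\|R\|\,\|Y\|\le CT_k,\qquad l\ge0,
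\]
and $\|(I-\Pi)W(I-\Pi)\|\le\|Y\|$. Summing the series for $Z$ gives the bound for $(I-\Pi)Z(I-\Pi)$.

Finally, let $\pi_j$ be the reciprocal of the size of the cell containing $j$, so that $\|\pi\|_1=q$ and $(W\Pi)_{ij}\le\pi_j$. Write
\begin{equation}\label{split}
 W=W'+W'',\quad W'_{ij}:=\min\{W_{ij},\pi_j\};\qquad\mbox{then}\quad\|W''\|\le\|Y\|\le C\sqrt{T_k}.
\end{equation}
Since $\Tr\{W'W\}\le\sum_j\pi_j\sum_iW_{ji}=q$, we obtain $t\le2q+\|W''\|^2\le C(1+T_k)$. \qed

\subsection{Comparing $Z_\rho$ with $W$: proof of Lemma~\ref{comp}}

Let $P$ be the projection onto the orthogonal complement of $\one$ and of the first $k$ left singular vectors of $MZ$. Put $\zeta:=\|PZ\|$ and $\omega:=\|PW\|$. Then $\zeta^2\le\tau_k(MZ)$ and $\omega^2\ge T_k$. Since $t\ge1$, it suffices to show that
\begin{equation}\label{goal}
 \omega\le C(\zeta+\sqrt t).
\end{equation}
Let $\Pi$, $\pi$, $W'$ and $W''$ be as above. Fix $0<\eta<1$. Constants $C_\eta$ may depend on $\eta$, but constants $C$ do not.

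\paragraph{Step 1: dominating the rows of $Z$.}
We find a row vector $v\ge0$ and a matrix $R\ge0$ such that
\begin{equation}\label{dom}
 |Z_{ij}|\le v_j+R_{ij},\qquad\|v\|_1\le C_\eta,\qquad\|R\|\le C\eta\omega+\zeta/\eta .
\end{equation}
Write $Z=\Pi Z+(I-\Pi)Z\Pi+Z'$, where $Z':=(I-\Pi)Z(I-\Pi)$. The rows of all three matrices have $\ell_1$ norm at most $C$. The first has at most $q$ distinct rows, and the $(i,j)$ element of the second is at most $C\pi_j$ in modulus. So these two can be absorbed into $v$, and it remains to treat $Z'$.

By Lemma~\ref{part}, $\|Z'\|\le C\omega$. Since $I-P$ has rank at most $k+1$, there is a subspace $\mathcal F$ of dimension at most $k+1$ such that $\sum_i\operatorname{dist}(Z_i',\mathcal F)^2\le\zeta^2$. Call a row {\it good} if $\operatorname{dist}(Z_i',\mathcal F)<\eta|Z_i'|$. The other rows have total squared length at most $\zeta^2/\eta^2$, and are absorbed into $R$.

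Go through the good rows in order of decreasing length. Select a row if its unit direction is more than $4\eta$ away from the directions of all rows selected so far. The projections of the selected directions onto $\mathcal F$ lie in the unit ball and are $2\eta$-separated, so that at most $(1+1/\eta)^{k+1}$ rows are selected. Every good row $Z_i'$ is within $4\eta|Z_i'|$ of a multiple of a selected row, with a coefficient in $[0,1]$. Adding the componentwise absolute values of the selected rows to $v$, and absorbing the differences into $R$, gives \eqref{dom}.

\paragraph{Step 2: dominating the rows of $W$.}
For a row vector $w\ge0$, let $\mu(w)^2$ be the sum of $W_{ij}^2$ over the pairs with $W_{ij}>w_j$. We find $w$ such that
\begin{equation}\label{heavy}
 \|w\|_1\le C_\eta,\qquad\mu(w)\le C\eta\omega+4\zeta/\eta .
\end{equation}
Let $x_N$ denote the restriction of a row vector $x$ to a set $N$, and let $z:=xK_\rho^{-1}$, so that $z=x+\rho zW$. Then
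\[
 \|x_N\|_1\le\|z_N\|_1+\|(zW)_N\|_1,\qquad\|z_{N^c}\|_1\le\|x_{N^c}\|_1+\|(zW)_{N^c}\|_1 .
\]
Adding these, and using $\|zW\|_1\le\|z\|_1$, gives
\begin{equation}\label{ell1}
 2\|x_N\|_1\le2\|z_N\|_1+\|x\|_1 .
\end{equation}

Define an increasing sequence of row vectors by
\[
 w^{(0)}:=2\pi,\qquad w^{(l+1)}:=4\{v+w^{(l)}(I-rW)^{-1}\},
\]
and put $\mu_l:=\mu(w^{(l)})$. By \eqref{split}, $\mu_0\le2\|W''\|\le C\omega$. Fix $i$, let $x$ be the restriction of $W_i$ to $\{j\colon W_{ij}>w^{(l)}_j\}$, and let $N:=\{j\colon W_{ij}>w_j^{(l+1)}\}$. Then $z=Z_i-(W_i-x)K_\rho^{-1}$ and $0\le W_i-x\le w^{(l)}$. Hence, by \eqref{dom},
\[
 |z_j|\le R_{ij}+\tfrac14w_j^{(l+1)}\le R_{ij}+\tfrac14W_{ij},\qquad j\in N .
\]
So \eqref{ell1} yields $\frac32\sum_{j\in N}W_{ij}\le2\sum_{j\in N}R_{ij}+\|x\|_1$. Multiply by $1/d_i$, which is the common value of the non-zero elements of $W_i$, and add over $i$. This gives
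\[
 \tfrac32\mu_{l+1}^2\le2\|R\|\mu_{l+1}+\mu_l^2\le\tfrac14\mu_{l+1}^2+4\|R\|^2+\mu_l^2 .
\]
By induction, $\mu_l^2\le(4/5)^l\mu_0^2+16\|R\|^2$. Taking $w:=w^{(l)}$ for the least $l$ with $(4/5)^l\le\eta^2$ proves \eqref{heavy}.

\paragraph{Step 3: splitting $W^2$.}
Put $\mu:=\mu(w)$. Write $W=W^-+W^+$, where $W^+_{ji}:=W_{ji}$ if $W_{ij}>w_j$, and $W^+_{ji}:=0$ otherwise. By \eqref{cs},
\[
 |(W^-W)_j|^2\le\sum_iW^-_{ji}/d_i\le w_j,\qquad
 d_j|(W^+W)_j|^4\le d_j\sum_iW^+_{ji}/d_i^2 .
\]
Adding over $j$ gives $\|W^-W\|\le C_\eta$ and $\langle W^+W\rangle\le\mu$.

For $l\ge0$, let $\Psi:=W^lW^+W$. We bound $\|PW\Psi\|$ by means of \eqref{split}. The $j$-th column of $W''$ has at most $d_j$ non-zero elements, so that \eqref{transport} gives
\[
 \|W''\Psi\|^2\le\|W''\|\,\mu\le C\omega\mu .
\]
For a cell $\Gamma$, let $W^\Gamma$ be $W'$ with the columns outside $\Gamma$ set to zero. The rows $x$ of $PW^\Gamma$ satisfy $\|x\|_1\le|\Gamma|^{1/2}|x|$, and
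\[
 \sum_x|x|_*^2\le\|W^\Gamma D^{-1/2}\|^2\le\sum_{j\in\Gamma}\pi_j^2=1/|\Gamma| .
\]
Applying \eqref{transport} to each of these rows separately, and then using Cauchy--Schwarz, gives
\[
 \|PW^\Gamma\Psi\|^2\le\|PW^\Gamma\|\,\mu\le\|PW'\|\,\mu\le C\omega\mu .
\]
There are at most $C$ cells, so that $\|PW\Psi\|\le C\sqrt{\omega\mu}$, uniformly in $l$. Summing the series for $Z$ shows that $\|PZW^+W\|\le C\sqrt{\omega\mu}$.

Now multiply \eqref{ident} on the left by $P$, and write $ZW^2=ZW^-W+ZW^+W$. With Lemma~\ref{pow}, this gives
\[
 \omega\le C_\eta\zeta+C\sqrt{\omega\mu}+\sqrt t\le C_\eta\zeta+\tfrac12\omega+C\mu+\sqrt t .
\]
By \eqref{heavy}, it follows that $\omega\le C\eta\omega+C_\eta\zeta+2\sqrt t$. Choosing $\eta$ so that $C\eta\le1/2$ proves \eqref{goal}. \qed

\subsection{Small ball probabilities: proof of Lemma~\ref{ball}}\label{ballproof}

For (i), we may assume that $Y\ne0$. For $\lambda>0$,
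\[
 \ex e^{-\lambda|Y\nu|^2}=\prod_j(1+2\lambda s_j(Y)^2)^{-1/2}\le(1+2\lambda\|Y\|^2)^{-1/2}.
\]
Now use Markov's inequality with $\lambda=1/(2\eta\|Y\|^2)$.

For (ii), note that $\mathcal V$ lies in a subspace of dimension at most $2p$. If $\tau_{2p}(Y)\ge\frac12\tau_{p+1}(Y)$, project onto the orthogonal complement of this subspace, and use (i).

Otherwise, $s_{p+2}(Y)^2\ge\tau_{p+1}(Y)/(2p)>0$. The singular value decomposition then provides a linear map $\Phi\colon\re^n\to\re^{p+2}$, of operator norm $1/s_{p+2}(Y)$, such that $g:=\Phi Y\nu$ is standard normal. The event in question implies that $\operatorname{dist}(g,\Phi\mathcal V)<\sqrt{2p\eta}$.

The set $\Phi\mathcal V$ is the image of a quadratic map from $\re^{p+1}$. Choose $\ell=\ell(p)$ so that $\binom{\ell+p+2}{p+2}>\binom{2\ell+p+1}{p+1}$. By counting dimensions, some non-zero polynomial $f$ of degree at most $\ell$ vanishes on $\Phi\mathcal V$. Normalize it so that $\ex f(g)^2=1$. By the equivalence of norms, its gradient is bounded by a constant $C(p,a)$ on the ball of radius $a+1$. Hence, if $2p\eta\le1$, the probability to be bounded is at most
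\[
 \pr[|g|>a]+\pr\bigl[|f(g)|\le C(p,a)\sqrt{2p\eta}\,\bigr].
\]
The Carbery--Wright inequality \cite{CW} states that $\pr[|f(g)|\le x]\le C_0\,\ell x^{1/\ell}$, with $C_0$ an absolute constant, for any polynomial $f$ of degree at most $\ell$ in a standard normal vector $g$ with $\ex f(g)^2=1$. Letting first $\eta\to0$ and then $a\to\infty$ completes the proof. \qed

\end{document}
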